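# A short consistency proof for the bias-corrected estimator of polynomial output-error systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piga and Tóth showed that the least-squares estimate of a polynomial output-error system becomes strongly consistent after a suitable bias correction. Their proof builds the correction by a recursion over monomials, and then applies a strong law of large numbers for dependent variables. In this paper, both steps are replaced by one identity, Gaussian integration by parts. Applied once, it gives the correction in closed form. Applied again, it gives almost sure convergence, and no law of large numbers is invoked. The setting is the original one: white Gaussian noise of known variance, a bounded noise-free output, and an invertibility condition on the regressors. The input, which the original proof tacitly treats as bounded, only has to satisfy a growth condition. An example shows that this condition cannot be dropped.

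*Key words:* Bias correction, Gaussian integration by parts, output-error models, strong consistency.

## 1 Introduction

When past outputs are measured with noise and used as regressors, the *least-squares* (LS) estimate is biased. For linear systems, a classical remedy is to estimate the bias and remove it [15]. Piga and Tóth [12] extended this remedy to *nonlinear output-error* (NOE) systems with polynomial nonlinearities. Their main theorem [12, Properties 2 and 3] is that the corrected estimate converges to the true parameters with probability one (w.p. 1).

Related corrections have a long history in static polynomial *errors-in-variables* regression [1,3,13]. For Gaussian noise, they can be expressed through Hermite polynomials. Moon [8] used this fact to simplify the asymptotic analysis of [1], and it also underlies [16] and the recent work [5]. In system identification, bias correction has been developed for linear parameter-varying models in [7,11] and for continuous-time nonlinear models in [6]. For the theorem of [12], the only proof known to us is the original one. It computes the expected bias, constructs unbiased estimates of its monomials recursively, bounds the covariances of the resulting errors, and appeals to the strong law of Ninness [9].

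In this paper, we give a shorter and self-contained proof for the same estimator, under assumptions **A1**–**A3** below. The starting point is that the operator $y-\sigma^2\partial/\partial y$, which involves only measured data and the noise variance $\sigma^2$, can stand in for the unmeasured noise-free output. Every error made by this substitution has a form that can be integrated by parts. For bounded signals, a sum $S_N$ of $N$ such errors then satisfies

$$\mathbb E\{S_N^4\}\le CN\,\mathbb E\{S_N^4\}^{1/2},$$

and $S_N/N\to0$ w.p. 1 follows at once.

The tools are classical. The integration by parts formula is Stein's identity [14]. The operator $\delta_t$ used below is the Gaussian divergence, which generates the Hermite polynomials [10]. Bounding a moment by a lower power of itself is the device of Chatterjee [2, Theorem 1.5(iii)], and summing fourth moments goes back to Cantelli. Our contribution is to observe that the correction of [12] and all its error terms can be written with this one operator.

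Section 2 specifies the estimator and the assumptions, and Section 3 states the closed form and the consistency theorem. Two side claims of [12] are treated in Section 4, and Section 5 gives two examples. The proof of the main theorem is in Appendices 7.1 and 7.2.

## 2 Problem description

Write $\mathbf x_t=(x(t),\dots,x(t-n_{\rm a}))$, and define $\mathbf y_t$ and $\mathbf e_t$ likewise. The data come from the NOE system

$$x(t)=\sum_{i=1}^{n_\theta}\theta_i^{\rm o}\,\psi_i(\mathbf x_t),\qquad y(t)=x(t)+e(t).\tag{1}$$

Each $\psi_i$ is a monomial in the past outputs $x(t-1),\dots,x(t-n_{\rm a})$ and the inputs $u(t),\dots,u(t-n_{\rm b})$. In particular, it does not involve the first entry of $\mathbf x_t$. Input arguments are omitted from the notation, and $d$ denotes the largest total degree of the $\psi_i$ in the inputs.

The noise samples $e(t)$ are independent $\mathcal N(0,\sigma^2)$ variables, and the noise process is independent of $(x,u)$. By conditioning, we regard $x$ and $u$ as deterministic.

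Let $\varphi_{\rm o}(t)$ and $\varphi(t)$ be the column vectors with entries $\psi_i(\mathbf x_t)$ and $\psi_i(\mathbf y_t)$. Stacking $\varphi_{\rm o}^\top(t)$, $\varphi^\top(t)$, $y(t)$ and $e(t)$ for $t=1,\dots,N$ gives $\Phi_{\rm o}$, $\Phi$, $Y$ and $E_{\rm o}$, so that $Y=\Phi_{\rm o}\theta_{\rm o}+E_{\rm o}$. The estimate of [12] is

$$\hat\theta_{\rm CLS}=(\Phi^\top\Phi+\Psi)^{-1}\Phi^\top Y.\tag{2}$$

To obtain $\Psi$, Algorithm 1 of [12] expands $\mathbb E\{\Phi^\top(\Phi_{\rm o}-\Phi)\}$ in monomials of $x$ and replaces each monomial by an unbiased polynomial in $y$. Thus $\Psi=\sum_{t=1}^N\Psi_t$, where the entries of $\Psi_t$ are polynomials in $\mathbf y_t$ and the inputs, and

$$\mathbb E\{\varphi(t)\varphi^\top(t)+\Psi_t\}=\mathbb E\{\varphi(t)\}\,\varphi_{\rm o}^\top(t)\quad\text{for all }\mathbf x_t\in\mathbb R^{n_{\rm a}+1}.\tag{3}$$

Nothing else about the algorithm will be used. We set

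$$A_N=\frac{\Phi^\top\Phi+\Psi}{N},\qquad R_N=\frac{\Phi^\top\Phi_{\rm o}}{N},$$

and make the following assumptions.

**A1** The sequence $x(t)$ is bounded.

**A2** $\sum_{t=1}^N u^{4d}(t)=O(N^\gamma)$ for some $\gamma\in[1,2)$.

**A3** W.p. 1, $R_N^{-1}$ exists for all large $N$ and remains bounded.

Assumption **A1** is Eq. (25) of [12]. Assumption **A3** is weaker than Eq. (14) of [12], which requires $R_N^{-1}$ to converge.

No condition on the input is stated in [12], but the moment bound (39) there treats the input terms as bounded. Section 5.2 shows that the theorem is false without some such condition. Assumption **A2** holds for every bounded input. It also holds w.p. 1, with $\gamma=3/2$, for every random input with $\sup_t\mathbb E\{u^{4d}(t)\}<\infty$, because $\sum_t t^{-3/2}u^{4d}(t)$ then has finite mean.

## 3 Consistency of the bias-corrected LS estimate

Let $\partial_t$ denote differentiation with respect to $y(t)$ or, equivalently since $x$ is fixed, with respect to $e(t)$. On polynomials, define the operators

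$$\delta_t=e(t)-\sigma^2\partial_t,\qquad D_t=y(t)-\sigma^2\partial_t=x(t)+\delta_t.\tag{4}$$

The noise density $\rho$ satisfies $z\rho(z)=-\sigma^2\rho'(z)$. Integration by parts therefore gives $\mathbb E\{e(t)FG\}=\sigma^2\mathbb E\{\partial_t(FG)\}$ for all polynomials $F,G$ in the noise samples, that is,

$$\mathbb E\{F\,\delta_tG\}=\sigma^2\,\mathbb E\{G\,\partial_tF\}.\tag{5}$$

Operators with different time indices act on different variables, so they commute. We may thus substitute $\mathbf D_t=(D_t,\dots,D_{t-n_{\rm a}})$ into a polynomial $g$. Insert $D_s=x(s)+\delta_s$ and multiply out. The terms without a factor $\delta$ add up to $g(\mathbf x_t)$, so for any polynomial $f$,

$$g(\mathbf D_t)f(\mathbf y_t)=g(\mathbf x_t)f(\mathbf y_t)+\sum_{k=0}^{n_{\rm a}}\delta_{t-k}\,v_{k,t}.\tag{6}$$

Here $v_{k,t}$ is a polynomial in $\mathbf x_t$, $\mathbf e_t$ and the inputs, and it is the same polynomial for every $t$. Its degree in the inputs is at most the sum of those of $f$ and $g$.

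**Property 1** The correction matrix of [12] is given by

$$[\Phi^\top\Phi+\Psi]_{i,j}=\sum_{t=1}^N\psi_j(\mathbf D_t)\,\psi_i(\mathbf y_t).\tag{7}$$

*Proof:* See Appendix 7.1. ■

In other words, $\Phi^\top\Phi+\Psi$ is the unknown matrix $\Phi^\top\Phi_{\rm o}$ with $D_t$ written in place of $x(t)$. The main theorem is the following.

**Property 2** Under **A1** and **A2**, the matrix $\Psi$ satisfies

**C1** $\displaystyle A_N-R_N=\frac{\Psi-\Phi^\top(\Phi_{\rm o}-\Phi)}{N}\to0$ w.p. 1.

If **A3** holds as well, then for this $\Psi$, and for any other that satisfies **C1**, the estimate (2) is w.p. 1 defined for all large $N$, and

$$\lim_{N\to\infty}\hat\theta_{\rm CLS}=\theta_{\rm o}\quad\text{w.p. 1}.\tag{8}$$

*Proof:* See Appendix 7.2. ■

This contains Properties 2 and 3 of [12]. Property 1 of [12] is the case $\Psi=\Phi^\top(\Phi_{\rm o}-\Phi)$.

**Remark 1** The two proofs compare as follows.

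- The computation of the expected bias and the recursion over monomials, which [12] illustrates in low degrees, are replaced in all degrees by (5) with $F=1$.
- The covariance analysis and the strong law of [9] are replaced by (5) with $F$ a power of the error sum.
- The limit $\Phi^\top E_{\rm o}/N\to0$, which [12] attributes to independence without further proof, is covered by the same computation.

Only the final matrix manipulation is common to both. Apart from (5), the present proof uses Hölder's inequality and the fact that a nonnegative random variable with finite mean is finite w.p. 1. ■

## 4 Unknown noise variance and non-Gaussian noise

For completeness, we also derive two side claims of [12]. Neither is needed for Property 2.

When $\sigma^2$ is unknown, [12] couples (2) with the equation

$$\frac{\|Y-\Phi\hat\theta_{\rm LS}\|^2}{N}=\sigma^2+\frac{\theta^\top\Omega'\theta+\|\Phi\hat\theta_{\rm LS}\|^2-2\theta^\top\Omega''\hat\theta_{\rm LS}}{N}.\tag{9}$$

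Here $\hat\theta_{\rm LS}$ is the ordinary LS estimate, while $\Omega'$ and $\Omega''$ are substitutes for $\Phi_{\rm o}^\top\Phi_{\rm o}$ and $\Phi_{\rm o}^\top\Phi$ computed from the data and $\sigma^2$. Writing $D_t$ for $x(t)$ gives them explicitly:

$$[\Omega']_{i,j}=\sum_{t=1}^N(\psi_i\psi_j)(\mathbf D_t)\,1,\qquad\Omega''=(\Phi^\top\Phi+\Psi)^\top.$$

**Property 3** Let **A1** and **A3** hold, and let $u$ be bounded. At the true parameters and the true variance, the difference between the two sides of (9) tends to zero w.p. 1.

*Proof:* See Appendix 7.3. ■

The true pair therefore solves (2) and (9) in the limit, as stated in [12, Section 4]. This does not imply that the solution selected by a numerical search is consistent. That stronger statement is proved neither in [12] nor here.

Remark 1 of [12] asserts consistency for non-Gaussian noise as well. Identity (5) is then unavailable, and we use Rajchman's subsequence argument [4, Section 5.1] instead.

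**Property 4** Let $m\ge1$ bound the total degree of the $\psi_i$ in the outputs. Let the noise be independent and identically distributed, with zero mean and $\mathbb E\{e^{4m}(t)\}<\infty$. Then (3) has a unique solution of degree at most $2m$ in $\mathbf y_t$, determined by the noise moments up to order $2m$. If **A1** and **A3** hold and $u$ is bounded, the corresponding estimate satisfies (8).

*Proof:* See Appendix 7.4. ■

## 5 Examples

### 5.1 The correction matrix

Take $\varphi(t)=[y(t-1),\ y^2(t-1),\ y(t-2)]^\top$. By (7), the columns of $\varphi(t)\varphi^\top(t)+\Psi_t$ are $D_{t-1}\varphi(t)$, $D_{t-1}^2\varphi(t)$ and $D_{t-2}\varphi(t)$. Hence

$$\Psi_t=-\sigma^2\begin{bmatrix}1&3y(t-1)&0\\2y(t-1)&5y^2(t-1)-2\sigma^2&0\\0&y(t-2)&1\end{bmatrix}.$$

This recovers Eq. (44) of [12] without computing any expectation.

### 5.2 The role of the input assumption

We show that Property 2 fails if $\gamma=2$ is allowed in **A2**, even when $R_N^{-1}$ converges. Consider $x(t)=\theta_{\rm o}u(t)x(t-1)$ with $\theta_{\rm o}=1$ and $\sigma>0$, so that $d=1$.

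Let $x(4^n-1)=2^{-n}$ for $n\ge1$, let $x(t)=1$ at all other times, and put $u(t)=x(t)/x(t-1)$. Then $u(4^n)=2^n$, and $0<u(t)\le1$ at all other times. Consequently,

$$\sum_{t=1}^Nu^2(t)=O(N),\qquad\sum_{t=1}^Nu^4(t)=O(N^2).$$

Here $\varphi_{\rm o}(t)=x(t)$ and $\varphi(t)=x(t)+u(t)e(t-1)$. Lemma 1 of Appendix 7.2, with $c_t=1+u(t)$, applies to $\sum_t\delta_{t-1}(x(t)u(t))$ and to $\sum_t\delta_t\varphi(t)$. Since $N^{-1}\sum_tx^2(t)\to1$, it gives $R_N\to1$ and $\Phi^\top Y/N\to1$ w.p. 1. Thus **A1** and **A3** hold, and $\hat\theta_{\rm CLS}\to1$ would force

$$A_N=\frac1N\sum_{t=1}^Nu^2(t)\big(y^2(t-1)-\sigma^2\big)\to1.$$

The last summand divided by $N$ would then tend to zero. At $N=4^n$, this quantity equals $(2^{-n}+e(4^n-1))^2-\sigma^2$, so we would have $|e(4^n-1)|\to\sigma$. For independent Gaussian samples, that event has probability zero.

## 6 Conclusion

Under **A1**–**A3** and white Gaussian noise of known variance, a single integration by parts formula yields both the correction matrix of Piga and Tóth and the strong consistency of their estimate. The argument allows unbounded inputs, and the range $\gamma<2$ in **A2** cannot be enlarged. Two questions are not addressed here:

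- conditions under which (2) and (9) determine the noise variance uniquely in the limit;
- closed-loop data, for which the input depends on past noise.

## 7 Appendix

### 7.1 Proof of Property 1

Fix the inputs, and consider the polynomial

$$q(\mathbf y_t)=[\varphi(t)\varphi^\top(t)+\Psi_t]_{i,j}-\psi_j(\mathbf D_t)\psi_i(\mathbf y_t),$$

whose coefficients do not depend on $x$. By (5) with $F=1$, the sum in (6) has zero mean. Together with (3), this gives $\mathbb E\{q(\mathbf x+\mathbf e_t)\}=0$ for all $\mathbf x$. But $\mathbb E\{q(\mathbf x+\mathbf e_t)\}$ equals $q(\mathbf x)$ plus terms of lower degree. Hence $q=0$. ■

### 7.2 Proof of Property 2

Write $\|X\|_p=\mathbb E\{|X|^p\}^{1/p}$.

**Lemma 1** *Fix $k\in\{0,\dots,n_{\rm a}\}$. Let $v_t$, $t\ge1$, be polynomials in $\mathbf e_t$ of uniformly bounded degree, with deterministic coefficients of modulus at most $c_t$. If $\sum_{t=1}^Nc_t^2=O(N^\gamma)$ for some $\gamma<2$, then $S_N=\sum_{t=1}^N\delta_{t-k}v_t$ satisfies $S_N/N\to0$ w.p. 1.*

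*Proof:* Choose an even $p\ge4$ with $p(1-\gamma/2)>1$. (For $\gamma=1$, take $p=4$.) Put

$$V_N=\sum_{t=1}^Nv_t\,\partial_{t-k}S_N=\sum_{s,t=1}^Nv_t\,\partial_{t-k}(\delta_{s-k}v_s).$$

The derivative vanishes unless $|s-t|\le n_{\rm a}$. Each remaining term is a polynomial of bounded degree in at most $2n_{\rm a}+1$ noise samples, with coefficients $O(c_sc_t)$. Its $L^{p/2}$ norm is therefore $O(c_s^2+c_t^2)$, and so $\|V_N\|_{p/2}=O(N^\gamma)$.

Now apply (5) with $F=S_N^{p-1}$, followed by Hölder's inequality:

$$\begin{aligned}\|S_N\|_p^p&=\sum_{t=1}^N\mathbb E\{S_N^{p-1}\,\delta_{t-k}v_t\}=(p-1)\sigma^2\,\mathbb E\{S_N^{p-2}V_N\}\\&\le(p-1)\sigma^2\,\|S_N\|_p^{p-2}\,\|V_N\|_{p/2}.\end{aligned}$$

Thus $\|S_N\|_p^2=O(N^\gamma)$. By the choice of $p$, the series $\sum_N(S_N/N)^p$ has finite mean, so its terms tend to zero w.p. 1. ■

By (6) and (7), and because $\psi_i(\mathbf y_t)$ does not contain $y(t)$,

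$$N[A_N-R_N]_{i,j}=\sum_{k=0}^{n_{\rm a}}\sum_{t=1}^N\delta_{t-k}v_{k,t},\qquad[\Phi^\top E_{\rm o}]_i=\sum_{t=1}^N\delta_t\,\psi_i(\mathbf y_t).$$

By **A1**, the coefficients of $v_{k,t}$ and $\psi_i(\mathbf y_t)$, as polynomials in $\mathbf e_t$, are bounded by $c_t=C\big(1+\sum_{l=0}^{n_{\rm b}}u^{2d}(t-l)\big)$ for some constant $C$. By **A2**, Lemma 1 applies. It gives **C1** and $\Phi^\top E_{\rm o}/N\to0$ w.p. 1.

Finally, **C1** and **A3** imply $R_N^{-1}A_N\to I$ w.p. 1. Hence $A_N$ is eventually invertible, and

$$\hat\theta_{\rm CLS}=(R_N^{-1}A_N)^{-1}\Big(\theta_{\rm o}+R_N^{-1}\frac{\Phi^\top E_{\rm o}}{N}\Big)\to\theta_{\rm o}\quad\text{w.p. 1}.\tag{10}$$

This completes the proof of the main theorem. ■

### 7.3 Proof of Property 3

All limits and bounds below hold w.p. 1. Apply Lemma 1 to (6) with $f=1$ and $g=\psi_i\psi_j$, to $\delta_te(t)=e^2(t)-\sigma^2$, and to $\delta_t\psi_i(\mathbf x_t)$. This gives

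$$\frac{\Omega'-\Phi_{\rm o}^\top\Phi_{\rm o}}N\to0,\qquad\frac{\|E_{\rm o}\|^2}N\to\sigma^2,\qquad\frac{\Phi_{\rm o}^\top E_{\rm o}}N\to0.$$

Appendix 7.2 gives $(\Omega''-\Phi_{\rm o}^\top\Phi)/N\to0$ and $\Phi^\top E_{\rm o}/N\to0$.

Moreover, $\|\Phi_{\rm o}\|=O(\sqrt N)$ and $\|\Phi\hat\theta_{\rm LS}\|\le\|Y\|=O(\sqrt N)$. Hence $R_N^\top\hat\theta_{\rm LS}=\Phi_{\rm o}^\top\Phi\hat\theta_{\rm LS}/N$ is bounded, and by **A3** so is $\hat\theta_{\rm LS}$. The claim follows by expanding the squared norm of $Y-\Phi\hat\theta_{\rm LS}=E_{\rm o}+\Phi_{\rm o}\theta_{\rm o}-\Phi\hat\theta_{\rm LS}$ and inserting the five limits. ■

### 7.4 Proof of Property 4

On polynomials of degree at most $2m$, the linear map $q\mapsto\mathbb E\{q(\cdot+\mathbf e_t)\}$ involves only noise moments up to order $2m$. It preserves the terms of highest degree, so it is injective and hence bijective. Therefore (3) has a unique solution in this space, and each of its entries is an input monomial times a fixed polynomial in $\mathbf y_t$.

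Let $\nu(t)$ be a fixed entry of $\varphi(t)\varphi^\top(t)+\Psi_t-\varphi(t)\varphi_{\rm o}^\top(t)$ or of $\varphi(t)e(t)$. These variables have zero mean and uniformly bounded variance, and $\nu(s)$ and $\nu(t)$ are independent when $|s-t|>n_{\rm a}$. Hence both terms of

$$U_n=\Big|\sum_{t=1}^{n^2}\nu(t)\Big|+\sum_{n^2<t<(n+1)^2}|\nu(t)|$$

have $L^2$ norm $O(n)$. The series $\sum_n(U_n/n^2)^2$ thus has finite mean, so $U_n/n^2\to0$ w.p. 1.

For $n^2\le N<(n+1)^2$, we have $|N^{-1}\sum_{t=1}^N\nu(t)|\le U_n/n^2$. This proves **C1** and $\Phi^\top E_{\rm o}/N\to0$ w.p. 1, and (10) concludes the proof. ■
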